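# Determinantal Kernels for Clouds of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $g$ with $g(0)=1$ defines a similarity between two clouds of points: the product of the values of $g$ on the eigenvalues of their joint Gram matrix. We ask when this similarity is positive definite, for every base kernel, on clouds of at most $d$ points. For uncentered Gram matrices and continuous $g$ of polynomial growth we give a complete answer. The function $g$ must be the Laplace transform of a generalized gamma convolution whose Thorin measure takes its values in the Gindikin set $W_d$. Two points per cloud therefore already force $g$ to be an exponential times a discrete product of powers. For centered Gram matrices we find an asymmetry: the leading exponent must lie in $W_d$, whereas the others need only lie in $W_{d-1}$, and these conditions are sufficient once the leading exponent is at least $d$. We deduce that multiples of the trace are the only negative definite kernels of the form $\operatorname{tr}f(\Sigma)$, even on two-point clouds.

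## 1 Introduction

Structured objects are often described by a few dozen components, and can then be compared as clouds of points in a space $\mathcal X$ which carries a base kernel $\kappa$. Following Kondor and Jebara [KJ03], Cuturi, Fukumizu and Vert [CFV05] did so through the centered Gram matrix $\tilde{\mathcal K}$ of the mixture of two clouds. They proved that $\det(I+\alpha\tilde{\mathcal K})^{-1/2}$ is positive definite (p.d.) for $\alpha>0$. Cuturi [Cut09] then looked for other functions of the nonzero eigenvalues of $\tilde{\mathcal K}$ with this property. The three kernels he evaluates all have the form $\det g(\tilde{\mathcal K})$.

These constructions hold for all measures at once, although they are tested on clouds of 40 to 80 points. We ask which functions $g$ are admissible when the size of the clouds is bounded.

Two neighbouring problems are well understood. Without a bound on the rank, multiplicative p.d. spectral functions were classified by Pickrell [Pic91] and by Olshanski and Vershik [OV96, Theorem 2.9 and Remark 2.11]; see [Bou07] for real matrices. In our normalization they are products of an exponential and of factors $(1+\alpha x)^{-1/2}$. For a single power on matrices of fixed size $r$, the kernel $\det(A+B)^{-\beta}$ is p.d. exactly when $\beta$ lies in the Gindikin set
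$$W_r=\{0,\tfrac12,1,\tfrac32,\dots\}\cup[\tfrac{r-1}{2},\infty).$$
We refer to [FK94, Sra11, SS14], and to [LJ26] for a recent local version. The same theory covers a single power on matrices of bounded rank [EU17].

Neither result applies to an unknown $g$ under a rank bound. Matrices of bounded rank do not form a semigroup, so the usual integral representations are unavailable. Small ranks are also known to admit further kernels, such as the quantum Jensen–Shannon divergence on pure states [BH09].

We show that two points per cloud already force a rigid form. For $d\ge2$, the uncentered kernel is p.d. on clouds of $d$ points exactly when
$$g(x)=e^{-\gamma x}\prod_j(1+\alpha_jx)^{-\beta_j},\qquad \gamma\ge0,\quad \alpha_1>\alpha_2>\dots>0,\quad\sum_j\alpha_j\beta_j<\infty, \tag{1}$$
with every $\beta_j\in W_d\setminus\{0\}$. The half-integer products above are recovered as $d\to\infty$.

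Centering breaks the symmetry between the factors. For $d\ge3$ the form (1) is still necessary, now with $\beta_1\in W_d$ but only $\beta_j\in W_{d-1}$ for $j\ge2$. These conditions are sufficient if, in addition, $\beta_j\in W_d$ whenever $\beta_1+\dots+\beta_j<d$. Our classification in the centered case is thus exact when $\beta_1\ge d$. In general it leaves a gap, which concerns at most the first $2d-1$ exponents. For $d=2$ the same statements hold, with continuous products allowed.

Section 2 sets up the kernels and the classical tools. Section 3 treats uncentered Gram matrices. Sections 4 and 5 prove the necessary and the sufficient conditions for centered ones, and Section 6 gives explicit consequences.

## 2 Spectral Kernels on Clouds of Bounded Size

A *$d$-cloud* is a probability measure with at most $d$ atoms. Throughout, $g:[0,\infty)\to\mathbb R$ is continuous with $g(0)=1$, so that $\det g(A)=\prod_ig(\lambda_i(A))$ ignores null eigenvalues. For clouds in $\mathbb R^n$, with mean $\bar\mu$ and variance $\Sigma(\mu)$, we set
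$$k_g(\mu,\mu')=\det g\Big(\Sigma\big(\tfrac{\mu+\mu'}2\big)\Big),\qquad k_g^\circ(\mu,\mu')=\det g\Big(\tfrac{\mu+\mu'}2[xx^\top]\Big).$$
The two matrices have the same nonzero eigenvalues as the centered and the uncentered weighted Gram matrix of the mixture, respectively. We call a kernel *p.d. on $d$-clouds* if it is so for every $n$. This is equivalent to being p.d. for every $(\mathcal X,\kappa)$.

On $d$-clouds, $k_g^\circ$ is the kernel $\det g(A+B)$ on positive semidefinite matrices of rank at most $d$. For $k_g$, write $\Sigma(\mu)=2XX^\top$ and $\bar\mu=2u$, with $X\in\mathbb R^{n\times(d-1)}$. Every pair $(X,u)$ arises in this way, even with uniform weights, from an affine image of a regular simplex. If $(Y,v)$ describes $\mu'$, then
$$\Sigma\big(\tfrac{\mu+\mu'}2\big)=ZZ^\top,\qquad k_g(\mu,\mu')=\det g(Z^\top Z),\qquad Z=[X,\,-Y,\,u-v]. \tag{2}$$

**Definition 1.** For $r\ge1$, the class $\mathcal G_r$ consists of the functions
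$$g(x)=\exp\Big(-\gamma x-\int\log(1+x/s)\,d\nu(s)\Big), \tag{3}$$
where $\gamma\ge0$, $\nu$ is a positive measure on $(0,\infty)$ with $\int\log(1+1/s)\,d\nu<\infty$, and $\nu(E)\in W_r$ for every compact interval $E\subset[0,\infty)$.

The *Thorin measure* $\nu$ is unique by Stieltjes inversion, and we take its support in $[0,\infty)$. The class $\mathcal G_1$ is that of Laplace transforms of generalized gamma convolutions [Bon92]. For $r\ge2$, each compact interval has mass $0$ or at least $\frac12$, so every point of the support is an atom of mass at least $\frac12$. Hence $\mathcal G_r$ consists of the products (1) with $\beta_j\in W_r$, where $\nu=\sum_j\beta_j\delta_{1/\alpha_j}$.

We use freely that p.d. kernels are stable under sums, products and limits, and under applying the same difference, derivative or integral to both arguments. The next lemma is a familiar device in infinite dimensions.

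**Lemma 2.** Let $K$ be a kernel on tuples of vectors which depends only on inner products and is p.d. in every dimension. Then
$$\big((x,y),(x',y')\big)\mapsto K(x\oplus y\oplus0,\ x'\oplus0\oplus y')$$
is p.d. We call $y$ the *private part* of the tuple.

*Proof.* Given points $(x_i,y_i)$ with coefficients $c_i$, replace each by $m$ copies with coefficient $c_i/m$. Place the parts $y_i$ of all copies in mutually orthogonal subspaces. The resulting quadratic form of $K$ differs from that of the new kernel by $O(1/m)$. ∎

We also recall the Faraut–Korányi expansion [FK94, Chapters XI–XIII]. For symmetric $n\times n$ matrices of norm less than $1$,
$$\det(I-MM')^{-\beta}=\sum_\lambda(\beta)_\lambda K_\lambda(M,M'),\qquad(\beta)_\lambda=\prod_i\prod_{j=0}^{\lambda_i-1}\Big(\beta-\frac{i-1}2+j\Big). \tag{4}$$
Here $\lambda$ runs over partitions with $\ell(\lambda)\le n$ parts, and $K_\lambda$ is the reproducing kernel of a nonzero space of homogeneous polynomials of degree $|\lambda|$. These spaces are in direct sum, and the one indexed by $\lambda$ vanishes on matrices of rank less than $\ell(\lambda)$.

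**Lemma 3.** If $g\in\mathcal G_d$, then $k_g^\circ$ and $k_g$ are p.d. on $d$-clouds.

*Proof.* With $A_s=A(s+A)^{-1}$ we have
$$\det\big(I+\tfrac{A+B}s\big)=\det\big(I+\tfrac As\big)\det\big(I+\tfrac Bs\big)\det(I-A_sB_s). \tag{5}$$
If $\beta\in W_d$ and $\ell(\lambda)\le d$, then $(\beta)_\lambda\ge0$. By (4), (5) and a congruence, $\det(C+A+B)^{-\beta}$ is p.d. in rank at most $d$ for every $C\succ0$.

Apply this to $A=\frac12\mu[\hat x\hat x^\top]$, where $\hat x=(1,x)$, and to $C=\operatorname{diag}(\epsilon,sI)$. As $\epsilon\to0$, a Schur complement gives the kernel $\det(s+\Sigma(\frac{\mu+\mu'}2))^{-\beta}$.

The factor $e^{-\gamma x}$ contributes a product of functions of each cloud, multiplied in the centered case by a Gaussian kernel in $u$. Finally, $g$ is a pointwise limit of finite products (1) in $\mathcal G_d$: truncate $\nu$ if $d\ge2$, and discretize it if $d=1$. ∎

## 3 Thorin Measures and Uncentered Gram Matrices

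We prove in this section the converse of Lemma 3 for $k_g^\circ$. We assume that $|g|$ grows at most polynomially, but make no smoothness assumption.

### 3.1 The case of one point

We use Loewner's theorem [Don74] in the following form. A $C^1$ function $h$ on $(0,\infty)$ is operator monotone if all matrices $\big[\frac{h(a_i)-h(a_j)}{a_i-a_j}\big]$, with $h'(a_i)$ on the diagonal, are positive semidefinite. A nonpositive operator monotone function equals $-\gamma-\int_{[0,\infty)}(s+x)^{-1}d\nu(s)$ for some $\gamma\ge0$ and $\nu\ge0$.

**Proposition 4.** If $k_g^\circ$ is p.d. on $1$-clouds, then $g\in\mathcal G_1$.

*Proof.* Apply Lemma 2 to vectors of squared norm $a$ whose shared part is a scalar $\epsilon$. Taking the difference between $\epsilon=\sqrt t$ and $\epsilon=0$ shows that
$$D_t(a,b)=\det g\begin{pmatrix}a&t\\t&b\end{pmatrix}-g(a)g(b)$$
is p.d. on $[t,\infty)$. Its diagonal gives $g(a+t)g(a-t)\ge g(a)^2$. In particular $g(2a)\ge g(a)^2$, so $g>0$ everywhere. Hence $f=\log g$ is convex, and it is nonincreasing by the growth assumption.

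Let $f'$ be the right derivative of $f$, which is differentiable almost everywhere. For $a\ne b$ the eigenvalues of the matrix above are $a+\frac{t^2}{a-b}$ and $b-\frac{t^2}{a-b}$, up to $o(t^2)$. Let $t\to0$ in $D_t/t^2$. We find that
$$\Big[\frac{f'(a_i)-f'(a_j)}{a_i-a_j}\Big]\succeq0,$$
with $f''(a_i)$ on the diagonal, whenever $f'$ is differentiable at all the $a_i$.

Let $h(a)=\int f'(a+y)\rho(y)\,dy$, where $\rho$ is a smooth probability density supported in $(0,\delta)$. By Fatou's lemma, $h'(a)\ge\int f''(a+y)\rho(y)\,dy$. Averaging the matrices above therefore shows that $h$ is operator monotone. So is its pointwise limit $f'$ as $\delta\to0$.

Integrating Loewner's representation of $f'$ gives (3). The continuity of $f$ at $0$ gives $\nu(\{0\})=0$ and the integrability condition. ∎

### 3.2 The case of several points

Each additional eigenvalue of $A$ supplies an independent test function for $\nu$. This lets us isolate the mass of any interval.

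**Theorem 5.** Let $d\ge1$ and let $g$ have at most polynomial growth. Then $k_g^\circ$ is p.d. on $d$-clouds if and only if $g\in\mathcal G_d$.

*Proof.* By Lemma 3 and Proposition 4, it remains to show that positive definiteness forces $\nu(E)\in W_d$ for each compact interval $E$. By (5), the kernel
$$\frac{\det g(A+B)}{\det g(A)\det g(B)}=\exp\sum_{q\ge1}\frac1q\int\operatorname{tr}(A_sB_s)^q\,d\nu(s)$$
is p.d. in rank at most $d$.

Fix $k\le d$. Given small vectors $x_1,\dots,x_k\in\mathbb R^k$, add private parts to make them an orthonormal family $(e_i)$. Take $A=\sum_ia_ie_ie_i^\top$ with $a_i>0$. Then $A_s=\sum_i\phi_{a_i}(s)e_ie_i^\top$, where $\phi_a(s)=a/(s+a)$. The traces involve only the inner products between the two families. By Lemma 2, the kernel
$$\exp\sum_{q\ge1}\frac1q\int\operatorname{tr}\big(M(s)M'(s)\big)^q\,d\nu(s),\qquad M(s)=\sum_{i\le k}t_i\,\phi_{a_i}(s)\,x_ix_i^\top,$$
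is therefore p.d. in $(a_i,x_i,t_i)$ for small $t_i\ge0$.

The coefficient of $t_1\cdots t_k\,t_1'\cdots t_k'$ is again p.d. It is multilinear in the $k$ matrix functions $\phi_{a_i}x_ix_i^\top$, so it remains p.d. when each of them is replaced by a linear combination of such functions. Replace all of them by $\phi(s)M$, where $M$ is any symmetric $k\times k$ matrix and $\phi$ lies in the span of the $\phi_a$. We conclude that the part of bidegree $(k,k)$ of
$$\exp\sum_{q\ge1}\frac{m_q}q\operatorname{tr}(MM')^q,\qquad m_q=\int\phi^{2q}\,d\nu,$$
is p.d. in $M$.

In the variable $y=1/(1+s)$, we have $(1+s)\phi_a(s)=a/(1+(a-1)y)$. These functions span a dense subspace of $C[0,1]$, as one sees by differentiating in $a$ at $a=1$. Since $\int(1+s)^{-1}d\nu<\infty$, we may take for $\phi$ any continuous function with compact support. By dominated convergence we may then take the indicator of $E$.

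Thus, with $\beta=\nu(E)$, the part of bidegree $(k,k)$ of $\det(I-MM')^{-\beta}$ is p.d. Because the spaces in (4) are in direct sum, the coefficient of $\lambda=(1,\dots,1)$ is nonnegative:
$$\beta\big(\beta-\tfrac12\big)\cdots\big(\beta-\tfrac{k-1}2\big)\ge0.$$
This excludes $\frac{k-2}2<\beta<\frac{k-1}2$ for each $2\le k\le d$. Hence $\beta\in W_d$. ∎

## 4 Centered Gram Matrices and the Leading Exponent

From now on $d\ge2$ and $r=d-1$. We call a point $s$ *regular* if $\nu(\{s\})$ belongs to
$$W_d\setminus\{0\}=\tfrac12+W_r.$$
The variances of $d$-clouds have rank at most $r$. We show that their means use up a further half unit of mass at the bottom of the support of $\nu$.

**Theorem 6.** If $k_g$ is p.d. on $d$-clouds, then $g\in\mathcal G_{d-1}$. Moreover, if $\nu\ne0$, the smallest point of its support is regular.

*Proof.* On Dirac masses, $k_g=g(|x-y|^2/4)$ has unit diagonal, so $|g|\le1$. Taking $u=v=0$ in (2) and applying Theorem 5 gives $g\in\mathcal G_r$.

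Assume $\nu\ne0$. Let $\tilde\nu$ be its translate by $1$, and let $s_0\ge1$ be the smallest point of the support of $\tilde\nu$. Then
$$g(1+x)=g(1)e^{-\gamma x}\tilde g(x),\qquad\tilde g(x)=\exp\Big(-\int\log(1+x/s)\,d\tilde\nu(s)\Big).$$
Let $\Gamma$ be the gamma random measure with independent increments defined by
$$\mathbb E\exp\Big(-\int f\,d\Gamma\Big)=\exp\Big(-\int\log\big(1+f(s)/s\big)\,d\tilde\nu(s)\Big).$$
Its total mass $\tau$ lies in $(0,\infty)$ almost surely and has Laplace transform $\tilde g$.

*Step 1: conditioning on $\tau$.* For $c\in\mathbb R^r$ and $\sigma\ge|c|^2$, give the tuple $(X,0)$ the private part
$$\begin{pmatrix}I_r&c\\0&(\sigma+\frac12-|c|^2)^{1/2}\end{pmatrix}.$$
Write $G_0=[X,-Y]^\top[X,-Y]$ and $b=(c,c')\in\mathbb R^{2r}$. The Gram matrix in (2) becomes
$$I+\begin{pmatrix}G_0&b\\b^\top&\sigma+\sigma'\end{pmatrix}.$$
Put $q(s)=b^\top(s+G_0)^{-1}b$, which lies in $[0,|b|^2]$ for $s\ge1$. Apply Lemma 2, take a Schur complement, and discard the factors that depend on one argument only. This shows that
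$$\det\tilde g(G_0)\ \mathbb E\Big[e^{-(\sigma+\sigma')\tau}\exp\int q\,d\Gamma\Big]$$
is p.d. in $(X,c,\sigma)$.

Fix finitely many points $(X_i,c_i)$ and real coefficients. Let $Q$ be the corresponding quadratic form of the random kernel $\det\tilde g(G_0)\exp\int q\,d\Gamma$. With $\sigma_0=\max_i|c_i|^2$, the variable $e^{-2\sigma_0\tau}Q$ is bounded. Linear combinations over $\sigma=\sigma_0,\sigma_0+1,\dots$ give
$$\mathbb E\big[p(e^{-\tau})^2e^{-2\sigma_0\tau}Q\big]\ge0$$
for every polynomial $p$. Hence $\mathbb E[Q\mid\tau]\ge0$ almost surely.

Apply this to all rational data and extend by continuity. After rescaling $c$ by $\tau^{-1/2}$, we obtain that for almost every value of $\tau$ the kernel
$$\det\tilde g(G_0)\ \mathbb E\Big[\exp\Big(\frac1\tau\int q\,d\Gamma\Big)\,\Big|\,\tau\Big] \tag{6}$$
is p.d. in $(X,c)$.

*Step 2: concentration at $s_0$.* Let $\tau'=\int\min(s-s_0,1)\,d\Gamma(s)$. We claim that the essential infimum of $\mathbb E[\tau'\mid\tau]/\tau$ is zero.

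Otherwise $\mathbb E[\tau'\mid\tau]\ge2\epsilon\tau$ for some $\epsilon\in(0,1)$. Set $\theta(s)=\min(s,s_0+1)-\epsilon$. Jensen's inequality gives
$$\mathbb Ee^{(s_0+\epsilon)\tau}\le\mathbb Ee^{(s_0-\epsilon)\tau+\tau'}=\exp\Big(-\int\log\big(1-\theta(s)/s\big)\,d\tilde\nu(s)\Big).$$
This is finite, since $\theta$ is bounded, $\theta(s)/s\le1-\epsilon/(s_0+1)$, and $\int s^{-1}d\tilde\nu<\infty$.

So $\tilde g$ is holomorphic on $\operatorname{Re}x>-s_0-\epsilon$ and positive at the real points of this half-plane. Then $-\tilde g'/\tilde g=\int(s+x)^{-1}d\tilde\nu$ extends holomorphically through $-s_0$, with real values on the real axis. By Stieltjes inversion, $s_0$ is not in the support of $\tilde\nu$. This contradiction proves the claim.

*Step 3: passing to the limit.* We have $|q(s)-q(s_0)|\le|b|^2\min(s-s_0,1)$. By Step 2, a sequence of the p.d. kernels (6) converges to
$$\det\tilde g(G_0)\exp\big(b^\top(s_0+G_0)^{-1}b\big).$$
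This kernel is entire in $(c,c')$ and its Taylor coefficients form a p.d. kernel. It thus remains p.d. at the conjugate imaginary arguments $c=ip$, $c'=-ip'$. Integrating over $p,p'\in\mathbb R^r$ shows that $\det\tilde g(G_0)\det(s_0+G_0)^{1/2}$ is p.d. in $X$.

By Theorem 5, $\tilde g(x)(1+x/s_0)^{1/2}$ belongs to $\mathcal G_r$. Its Thorin measure must be $\tilde\nu-\frac12\delta_{s_0}$, so $\tilde\nu(\{s_0\})\in\frac12+W_r$. ∎

## 5 Gaussian Integrations in Fractional Dimension

We now show that the later points of the support need not be regular. Such points cannot be handled one factor at a time, since by Theorem 6 the individual factors are not p.d. We use instead a sequence of Gaussian convolutions in the real dimensions $2(\beta_1+\dots+\beta_j)$. Continuing Gaussian integrals in the dimension is a standard idea, for which we refer to [BR19]. What we need is a notion of positivity that survives this continuation.

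### 5.1 Positivity in dimension $N$

Consider polynomials in the inner products of finitely many vectors, these inner products being treated as indeterminates. Let $V$ be a group of $q$ of the vectors. By Wick's formula, averaging over standard Gaussian $V$ in $\mathbb R^N$ gives a polynomial in $N$ and in the remaining inner products. This defines a linear map $\mathbb E^N_V$ for every real $N$.

Identities that are polynomial in the dimensions persist. In particular, these maps commute with one another and with linear substitutions in the remaining vectors. Likewise $\mathbb E^{N'+N''}_{V'\oplus V''}=\mathbb E^{N'}_{V'}\mathbb E^{N''}_{V''}$ when each inner product is split into a sum over two blocks.

By Gindikin's theorem [FK94, Chapter VII], if $m/2\in W_q$ there is a random positive semidefinite $q\times q$ matrix $\Omega$ with Laplace transform $\det(I+2T)^{-m/2}$. This is the Wishart matrix with $m$ degrees of freedom. Its moments are polynomial in $m$, and it has a density if $m>q-1$.

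Suppose that the remaining vectors $H=(h_1,\dots,h_k)$ have a prescribed Gram matrix $\Theta\succ0$, and that $(N-k)/2\in W_q$. Then $\mathbb E_V^N$ is a true expectation, obtained by setting
$$H^\top V=\Theta^{1/2}\zeta,\qquad V^\top V=\zeta^\top\zeta+\Omega. \tag{7}$$
Here $\zeta$ is a standard Gaussian $k\times q$ matrix, and $\Omega$ is an independent Wishart matrix with $N-k$ degrees of freedom.

Now let $N\ge2d=2r+2$, let $k\in\{1,2\}$, and fix $\Theta\succ0$. Let $P$ and $P'$ be groups of $r$ vectors. We write $\mathcal A_\Theta$ for the space of square matrices $\psi(P,P')$, of a fixed size, whose entries are real polynomials in the inner products of $P,P',H$, with $H^\top H=\Theta$. Define
$$(\psi*\chi)(P,P')=\mathbb E^N_V\big[\psi(P,V)\chi(V,P')\big],\qquad\psi^*(P,P')=\psi(P',P)^\top,$$
$$\langle\psi,\chi\rangle=\mathbb E^N_{P,P'}\operatorname{tr}\big[\psi(P,P')\chi(P,P')^\top\big].$$
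The product is associative, and exchanging expectations gives
$$\langle\psi*\chi,\omega\rangle=\langle\chi,\psi^**\omega\rangle=\langle\psi,\omega*\chi^*\rangle. \tag{8}$$
Since $N-k>2r-1$, formula (7) with $q=2r$ shows that $\langle\cdot,\cdot\rangle$ is an inner product. We call an element of the form $F*F^*$ a *square*.

**Lemma 7.** An element $\psi=\psi^*$ of $\mathcal A_\Theta$ is a square if and only if its inner product with every square is nonnegative.

*Proof.* By (8), $\langle F*F^*,\chi*\chi^*\rangle=\|F^**\chi\|^2\ge0$.

For the converse, the elements of degree at most $D$ in each of $P$ and $P'$ form a finite-dimensional subalgebra, which contains $\psi$ for large $D$. Its action on itself by left multiplication is faithful, because $\|\omega\|^2=\mathbb E_P^N\operatorname{tr}(\omega*\omega^*)(P,P)$. By (8) and the hypothesis, $\psi$ acts as a positive semidefinite operator.

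Choose a real polynomial $p$ with $p(0)=0$ and $p(\lambda)^2=\lambda$ on the spectrum of this operator. Then $F=p(\psi)$, with powers taken for $*$, satisfies $F^*=F$ and $F*F=\psi$. ∎

Let $\eta$ be one more vector. We call a polynomial matrix $\psi(P,P',\eta)$ *$N$-positive* if it is a square in dimension $N$ for every prescribed value $|\eta|^2>0$. For $t\ge0$ we set
$$T_t^N\psi=\mathbb E^N_{Q,Q',\xi}\ \psi\big(P+\sqrt t\,Q,\ P'+\sqrt t\,Q',\ \eta+\sqrt t\,\xi\big).$$

**Lemma 8.** Let $N\ge2d$.

(a) If $\beta\in W_r$ and $\psi$ is $(N+2\beta)$-positive, then $\psi$ is $N$-positive.

(b) If $\psi$ is $N$-positive, then so is $T_t^N\psi$.

*Proof.* (a) Fix $|\eta|^2$ and write $\psi=\mathbb E_V^{N+2\beta}[F(P,V)F(P',V)^\top]$. Split $V$ into blocks of dimensions $N$ and $2\beta$, with $P,P',\eta$ in the first block. The second block only adds to $V^\top V$ a Wishart matrix $\Omega$ of size $r$ with $2\beta$ degrees of freedom, which exists since $\beta\in W_r$. So $\psi$ is a true average of squares in dimension $N$, and Lemma 7 applies.

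(b) Averaging over $Q$ and $Q'$ replaces $F$ by $\mathbb E_Q^NF(P+\sqrt t\,Q,V)$, and so preserves squares.

For the average over $\xi$, fix $|\eta|^2$ and a square $\omega(P,P',\eta)$. Then
$$\big\langle\mathbb E_\xi^N\psi(\cdot,\cdot,\eta+\sqrt t\,\xi),\,\omega\big\rangle=\mathbb E^N_\xi\big\langle\psi(\cdot,\cdot,\eta+\sqrt t\,\xi),\,\omega\big\rangle_{\mathcal A_\Theta},$$
where $\Theta$ is the Gram matrix of $(\eta,\xi)$. By (7), the right side is a true expectation, under which $\Theta\succ0$ almost surely. For each such $\Theta$, both arguments are squares in $\mathcal A_\Theta$, so their inner product is nonnegative. Lemma 7 concludes the proof. ∎

The convolution in $\eta$ introduces an extra auxiliary vector $\xi$. Lemma 7 rewrites the result with only $r$ auxiliary vectors, which is why part (a) requires $W_r$ rather than $W_{r+1}$.

### 5.2 The sufficient condition

**Theorem 9.** Let $g\in\mathcal G_{d-1}$. Suppose that every point $s$ of the support of $\nu$ with $\nu([0,s])<d$ is regular. Then $k_g$ is p.d. on $d$-clouds.

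*Proof.* The points in the hypothesis are finitely many, since each has mass at least $\frac12$. If they exhaust the support, Lemma 3 applies. Otherwise the least $s$ with $\nu([0,s])\ge d$ is an atom, and beyond it we approximate $\nu$ as in Lemma 3. The factor $e^{-\gamma x}$ is also covered by that lemma.

We may therefore assume that $g=\prod_{j\le J}(1+\alpha_jx)^{-\beta_j}$, with $\alpha_1>\dots>\alpha_J>0$ and all $\beta_j\in W_r$. Put $N_j=2(\beta_1+\dots+\beta_j)$. There is an index $m$ such that
$$N_m\ge2d,\qquad\beta_j\in\tfrac12+W_r\quad\text{for }j<m.$$

*Step 1: the Gaussian kernel.* Let $z=(X,u)$, $z'=(Y,v)$ and $G=Z^\top Z$ as in (2). Let $S$ be the Gram matrix of $(P,P',\eta)$, and set
$$\Psi=\exp\big(-\tfrac12\operatorname{tr}GS\big)=\exp\Big(-\tfrac12\big\|(XP^\top+u\eta^\top)-(YP'^\top+v\eta^\top)\big\|^2\Big).$$
Expand $\Psi=\sum_{a,b}\psi_{ab}(P,P',\eta)\,z^az'^b$ in monomials. Each $\psi_{ab}$ is a polynomial in $S$. We call such a series $N$-positive if all its truncations $(\psi_{ab})_{|a|,|b|\le D}$ are $N$-positive.

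For integer $N\ge2d$ and fixed $\eta$, the function $\Psi$ is a Gaussian kernel in $(z,P)$. Hence $(\psi_{ab})$ is a p.d. matrix kernel in $P$, and it pairs nonnegatively with squares. By Lemma 7, $\Psi$ is $N$-positive. Starting from a large integer and applying Lemma 8(a), we obtain this for every real $N\ge2d$.

*Step 2: descending through the dimensions.* For a symmetric matrix $C$ of power series without constant term,
$$T_t^Ne^{-\frac12\operatorname{tr}CS}=\det(I+tC)^{-N/2}\,e^{-\frac12\operatorname{tr}C(I+tC)^{-1}S}. \tag{9}$$
Indeed, this is a Gaussian integral for integer $N$, and the coefficients on both sides are polynomial in $N$.

Set $\alpha_{J+1}=0$ and $\Psi_{J+1}=\Psi$. For $j=J,\dots,m$, define $\Psi_j=T^{N_j}_{\alpha_j-\alpha_{j+1}}\Psi_{j+1}$. Alternating the two parts of Lemma 8 shows that $\Psi_j$ is $N_j$-positive. By (9) and induction,
$$\Psi_j=\prod_{i>j}\det(I+\alpha_iG)^{-\beta_i}\cdot\det(I+\alpha_jG)^{-N_j/2}\,e^{-\frac12\operatorname{tr}G(I+\alpha_jG)^{-1}S}.$$

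*Step 3: the first $m$ factors.* We show that the Taylor coefficient matrices of $k_g$ at the origin are positive semidefinite.

If $m=1$, then $k_g$ is the value of $\Psi_1$ at $S=0$. At $P=P'=0$ a square equals $\mathbb E_V[F(0,V)F(0,V)^\top]$, which is positive semidefinite by (7). It remains to let $|\eta|^2\to0$.

If $m>1$, split the dimension $N_m$ into blocks of dimensions $2\beta_1,\dots,2\beta_m$. Substitute
$$(P,P',\eta)=\bigoplus_{j<m}\sqrt{\alpha_j-\alpha_m}\,(P_j,P_j',\eta_j)\ \oplus\ 0$$
in $\Psi_m$, and apply $\mathbb E^{2\beta_j}_{P_j,P_j',\eta_j}$ for each $j<m$. By (9), block $j$ contributes the factor
$$\big(\det(I+\alpha_jG)/\det(I+\alpha_mG)\big)^{-\beta_j}.$$
The result is therefore $k_g$.

Perform the averages over the $\eta_j$ last. They are true expectations over the positive variables $|\eta_j|^2$. Given these variables, a truncation of $\Psi_m$ is a square $F*F^*$. Its average over the $P_j$ and $P_j'$ equals
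$$\mathbb E_{V_1}^{2\beta_1}\cdots\mathbb E_{V_m}^{2\beta_m}\big[RR^\top\big],\qquad R=\mathbb E^{2\beta_1}_{P_1}\cdots\mathbb E^{2\beta_{m-1}}_{P_{m-1}}F(P,V).$$
By (7), each average over $V_j$ is a true expectation, since $\beta_j-\frac12\in W_r$ for $j<m$ and $\beta_m\in W_r$. The matrix is thus positive semidefinite.

*Step 4: continuation.* By Step 3, $k_g$ is p.d. near the origin. It is real analytic in $(z,z')$, so on any compact set its Taylor series converge within a uniform radius $\delta$. If it is p.d. on an open ball of radius $\rho$, its derivatives at points of that ball form positive semidefinite matrices. Taylor's formula then makes it p.d. on the ball of radius $\rho+\delta$. Finitely many such steps reach any given ball. ∎

## 6 Explicit Kernels for Clouds of Points

All the kernels below can be computed from the centered Gram matrix $\tilde{\mathcal K}$, and $d\ge2$ throughout. In the notation of [Cut09], the kernels $k_{\rm tr}$ and $k_0$ correspond to $g=e^{-\gamma x}$ and $g=(1+\alpha x)^{-1/2}$. The series $k_M$ of that paper is also of the second type. Its recursion gives $\sum_kc_kt^k=\det(I-t\delta\tilde{\mathcal K})^{-1/2}$, and $k_M$ is the value at $t=-1$.

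For a single factor, Lemma 3 and Theorem 6 show that $\det(I+\alpha\tilde{\mathcal K})^{-\beta}$ is p.d. on $d$-clouds exactly when $\beta\in W_d$. With two factors, the order of the bandwidths matters.

**Corollary 10.** Let $\frac{d-2}2<\beta<\frac{d-1}2$, $b\ge d$ and $\alpha>0$. The kernel
$$\det(I+\tilde{\mathcal K})^{-b}\,\det(I+\alpha\tilde{\mathcal K})^{-\beta}$$
is p.d. on $d$-clouds if and only if $\alpha\le1$. For $\alpha<1$ it is not p.d. on $(d+1)$-clouds, and its uncentered version is not p.d. on $d$-clouds.

*Proof.* We have $\beta\in W_{d-1}\setminus W_d$. Theorem 9 applies when $\alpha\le1$. When $\alpha>1$ the leading exponent is $\beta$, which Theorem 6 excludes. The last two assertions follow from Theorems 6 and 5. ∎

On two-point clouds, Theorem 9 allows an arbitrary Thorin measure above a leading atom of mass $2$. For example,
$$g(x)=(1+x)^{-2}\exp\big(1-\sqrt{1+x}\big)$$
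has the measure $2\delta_1+\mathbf 1_{s>1}\,ds/(2\pi\sqrt{s-1})$. Its kernel $k_g$ is p.d. on $2$-clouds and, by Theorem 6, not on $3$-clouds.

The leading atom cannot be dispensed with, and this settles the negative definite case.

**Corollary 11.** Let $f$ be continuous on $[0,\infty)$ with $f(0)=0$. The kernel $\operatorname{tr}f(\tilde{\mathcal K})$ is negative definite on $2$-clouds if and only if $f(x)=\gamma x$ with $\gamma\ge0$.

*Proof.* By Schoenberg's theorem [BCR84, Theorem 3.2.2], the kernel is negative definite exactly when $k_g$ is p.d. for $g=e^{-tf}$ and all $t>0$. This holds for $f=\gamma x$ by Lemma 3.

Conversely, by Theorem 6, $e^{-f}$ has a Thorin measure $\nu$, and then $e^{-tf}$ has the measure $t\nu$. If $\nu\ne0$, the same theorem requires $t\nu$ to have mass at least $\frac12$ at the smallest point of its support, for every $t>0$. This is impossible. ∎

In particular, $\log\det(I+\tilde{\mathcal K})$ and $\operatorname{tr}\tilde{\mathcal K}^p$ for $0<p<1$ already fail to be negative definite on two-point clouds. By contrast, $\log(1+\operatorname{tr}\tilde{\mathcal K})$ and $(\operatorname{tr}\tilde{\mathcal K})^p$ are negative definite on all clouds [Cut09].

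One case is left undecided by Theorems 6 and 9. It consists of the functions $g\in\mathcal G_{d-1}$ for which the first point of the support is regular, while some later point $s$ with $\nu([0,s])<d$ is not. We do not claim that the threshold $d$ is optimal.
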